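# How Gaussian Must the Input Be? A Sharp Threshold for Learning a ConvNet, Attained by Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for neural networks usually assume Gaussian inputs, while hardness results often allow arbitrary ones. We ask how much of the Gaussian assumption is needed, for a ReLU network with one filter, $k$ non-overlapping patches and average pooling. If every pair of patches has Gaussian moments up to degree $Ck$, gradient descent converges to the global optimum at a linear rate. With $o(k)$ such moments, no statistical query algorithm of polynomial cost learns the network. With $Q$ moments, for $Q$ a polylogarithmic factor or more below $k$, the best loss attainable at polynomial cost is $1/Q^2$ up to logarithmic factors. The hard instances in this range have noiseless labels, and their inputs are isotropic, sub-Gaussian, and indistinguishable from Gaussian by statistical queries. In particular, sub-Gaussian inputs, which had been proposed as a tractable case, require cost $2^{k^{\Omega(1)}}$.

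## 1 Introduction

Neural networks are hard to train in the worst case, so an account of why training works has to assume something about the data. The usual assumption is that the input is a standard Gaussian. Brutzkus and Globerson (2017) found an architecture in which this assumption separates easy from hard. Their *no-overlap network* cuts an input $x\in\mathbb R^d$ into $k$ disjoint patches $x_1,\dots,x_k\in\mathbb R^m$ and computes
$$f(x;w)=\frac1k\sum_{i=1}^k\sigma(w\cdot x_i),\qquad \sigma(t)=\max\{0,t\}.$$
Inputs come from an unknown distribution $\mathcal D$, and labels are $y=f(x;w^*)$ for an unknown unit vector $w^*$. The goal is to minimize
$$\ell(w)=\mathbb E_{\mathcal D}\big(f(x;w)-y\big)^2 .$$
They proved that reaching loss $1/(4k^5d)$ is NP-hard for arbitrary $\mathcal D$, and that gradient descent reaches it in polynomial time for Gaussian $\mathcal D$. They left open which other distributions are tractable, and named sub-Gaussian and log-concave distributions as candidates.

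These two theorems are the ends of a scale. Require $\mathcal D$ to have the moments of the standard Gaussian up to degree $Q$. For $Q=0$ this allows every distribution, and for $Q=\infty$ only the Gaussian. We find where on this scale learning becomes tractable.

- **Tractability with $O(k)$ moments:** If $Q\ge Ck$, randomly initialized gradient descent converges linearly to $w^*$ (Section 5). Only moments of pairs of patches are used. The input need not be symmetric, have independent patches, or have a density.
- **Hardness with fewer moments:** With $o(k)$ pairwise moments, no statistical query (SQ) algorithm of polynomial cost learns the network, whatever predictor it outputs (Section 4). So gradient descent needs no more moments than any such algorithm, up to a constant factor. For $Q=k^{1-a}$ the lower bound is $2^{k^{\Omega(a)}}$, even if all joint moments up to degree $Q$ match and the input is sub-Gaussian.
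- **The optimal loss below the threshold:** Up to logarithmic factors, the best loss at polynomial cost is $1/Q^2$, and beating the constant predictor becomes possible at $Q\approx\sqrt k$ (Section 6). The optimal loss therefore decreases polynomially in $Q$ and then drops to zero at $Q\approx k$.

Section 7 finds the same transition when a Gaussian input is perturbed adversarially. The critical perturbation is about $k^{-1/2}$ per patch.

The location of the threshold has a simple explanation. The first $Q$ moments fix the law of a pre-activation only to resolution $Q^{-1/2}$. About $k/\sqrt Q$ neurons are that close to the kink of the ReLU, and the distribution can switch them on or off without changing these moments. A small change of the filter affects all $k$ neurons, but with random signs, for a net effect of order $\sqrt k$. The switchable neurons can cancel this effect when $k/\sqrt Q\gg\sqrt k$. The main difficulty is to cancel it *exactly*, since the learner sees noiseless labels.

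## 2 Related Work

Several guarantees for one convolutional filter go beyond Gaussian inputs. Du, Lee and Tian (2018) analyze gradient descent when the patches are strongly aligned. Goel, Klivans and Meka (2018) learn the filter under well-conditioned distributions that are symmetric about the origin, using a modified update. Neither result covers asymmetric inputs with uncorrelated, dependent patches. Our lower bound also shows that symmetry cannot be weakened to the vanishing of odd moments up to degree $k^{1-a}$.

The closest hardness results are those of Brutzkus and Globerson (2017) and Daniely and Vardi (2020). The latter treat improper learning of no-overlap networks with a clipped output, under an assumption on random $K$-SAT. Their input distribution may depend on the filter, as ours does. Both results apply to all polynomial time algorithms, but neither requires the input to resemble a Gaussian.

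Lower bounds for correlational queries under Gaussian inputs use many different neurons or channels (Goel et al., 2020; Diakonikolas et al., 2020; Kiani et al., 2024). Positive combinations of ReLUs, in contrast, are learnable in polynomial time under Gaussian inputs (Zheng, 2026; Diakonikolas et al., 2026). A no-overlap network is such a combination, with equal coefficients and orthonormal weight vectors. Hence these guarantees have no SQ extension to isotropic sub-Gaussian inputs.

We hide a direction by matching moments, following Diakonikolas, Kane and Stewart (2017), who also correct moments with Legendre polynomials. Diakonikolas et al. (2023) extended this method to singular distributions, and Lemma 3.2 is a variant for a direction shared by all patches. Moment-matching priors that shift a sum of absolute values appear in Cai and Low (2011). Our main new ingredient is a sequential construction that makes the network output hit a prescribed value exactly.

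Our upper bounds use sandwiching polynomials, as in pseudorandomness (Diakonikolas et al., 2010) and testable learning (Rubinfeld and Vasilyan, 2023; Gollakota, Klivans and Kothari, 2023).

## 3 Preliminaries

The letters $c,C$ denote small and large positive absolute constants, which may change from line to line. We write $\gamma=N(0,1)$ and $\mathcal G=N(0,I_d)$. Gradients are computed by the chain rule, with any fixed value $\sigma'(0)\in[0,1]$. A signed measure *annihilates* a function if it integrates it to zero.

**Definition 1.** A distribution $\mathcal D$ *matches $Q$ moments* if $\mathbb E_{\mathcal D}\,p=\mathbb E_{\mathcal G}\,p$ for every polynomial $p$ of degree at most $Q$. It matches them *pairwise* if this holds whenever $p$ depends on at most two patches.

An SQ algorithm (Kearns, 1998) adaptively chooses functions $\psi(x,y)\in[-1,1]$. It has *cost $M$* if it makes at most $M$ such queries and must accept any answer within $1/M$ of $\mathbb E\psi$. We call such answers *valid*. It may output any predictor $\hat f$, whose loss is $\mathbb E(\hat f(x)-y)^2$. The model includes gradient descent on any architecture with bounded gradients known to limited precision.

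Let $H_j$ be the Hermite polynomials, orthonormal for $\gamma$. We use the standard facts
$$H_j'=\sqrt j\,H_{j-1},\qquad H_{2j+1}(0)=0,\qquad H_{2j}(0)^2\le (j+1)^{-1/2},\qquad |H_j(t)|\le1.09\,e^{t^2/4}.$$
The last is Cramér's inequality. For unit vectors $v,v'$ and a standard Gaussian vector $g$, we also have $\mathbb E\,H_i(v\cdot g)H_j(v'\cdot g)=\mathbf 1_{i=j}(v\cdot v')^j$.

The next two lemmas are proved in Appendix A.

**Lemma 3.1.** *For $Q\ge28$ there are $h\in[Q^{-1/2},CQ^{-1/2}]$ and polynomials $p,q$ of degree at most $Q/2-2$ such that, for all $t$,*
$$|\sigma'(t)-p(t)|\le q(t)\le5\min\{1,h/|t|\}^4e^{0.15t^2}.$$
*Moreover, $q\ge1$ on $[-h/4,h/4]$.*

**Lemma 3.2.** *Let $k\ge C$, $m\ge k^3$ and $J\le k^{1/13}$. Let $(\xi,s)$ be random, with $s\in\mathbb R^k$. Suppose that, conditionally on $\xi$,*

1. *$s$ has the moments of $\gamma^{\otimes k}$ up to degree $J$;*
2. *$\prod_{i\in S}e^{s_i^2/4}$ has expectation at most $11^{|S|}$ for every $S\subseteq[k]$.*

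*Let $g_1,\dots,g_k$ be standard Gaussians in $\mathbb R^{m-1}$, independent of each other and of $(\xi,s)$. For a unit vector $v$ put $g_i^v=s_iv+(I-vv^\top)g_i$. Then for every $\psi$ with values in $[-1,1]$ and uniformly random $v$,*
$$\mathbb E_v\big|\mathbb E\psi(\xi,g^v)-\mathbb E\psi(\xi,g)\big|\le k^{-J/5}.$$

## 4 Learning No-Overlap Networks is Hard Below $k$ Moments

**Theorem 4.1.** *Let $m\ge k^3$, and let $Q,J$ be positive integers with $C\log k\le J\le c(k/Q)^{1/13}$. There are instances $(\mathcal D_v,w_v)$, indexed by unit vectors $v\in\mathbb R^{m-1}$, and a single law $\mathcal P_0$ of pairs $(x,y)$ with $x\sim\mathcal G$, such that the following hold.*

1. *Each $\mathcal D_v$ matches $Q$ moments and is sub-Gaussian: $\mathbb E\,e^{u\cdot x}\le e^{\|u\|^2}$ for all $u$.*
2. *Run any SQ algorithm of cost $2^{J/3}$, answering each query by its expectation under $\mathcal P_0$. With probability at least $0.9$ over a uniform $v$, all the answers are valid for $(\mathcal D_v,w_v)$, and the output has loss at least $c/(Q^2J^{12})$ on this instance.*
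3. *If $QJ^6=o(\sqrt k)$, then on the same event the loss is at least $(1-o(1))\operatorname{Var}(y)$.*

Since the inputs of $\mathcal P_0$ are Gaussian, the algorithm cannot even detect that the Gaussian assumption is violated. For pairwise matching we can remove the logarithmic factors.

**Theorem 4.2.** *For every integer $J\ge10$ there is $C_J$ such that the following holds for all large $k$. If $Q\le k/C_J$ and $m\ge k^3$, no SQ algorithm of cost $k^{J/11}$ attains loss below $k^{-5}$, with probability at least $1/2$, on all instances that match $Q$ moments pairwise.*

We prove Theorem 4.1 here. Appendix B adapts the proof to Theorem 4.2.

The filter will be proportional to $(1,\varepsilon v)$. Let $z$ be the first coordinate of a patch and $s$ its coordinate along $v$. Then
$$\sigma(z+\varepsilon s)=\sigma(z)+\varepsilon\,\phi(z,s),\qquad \phi(z,s):=\sigma(z/\varepsilon+s)-\sigma(z/\varepsilon),$$
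and $|\phi(z,s)|\le|s|$. The learner knows $\sigma(z)$. We will force $\sum_i\phi(z_i,s_i)$ to equal one of two fixed numbers, chosen by a fair coin.

### 4.1 Switching on one neuron

Fix $Q\le k$, $J\ge1$ and $0<\varepsilon\le1/(8\sqrt Q)$. Let $\alpha$ be a law on $\mathbb R$ that has the first $Q$ moments of $\gamma$ and satisfies
$$\alpha\ge\gamma/4,\qquad \alpha(dz)\ge\frac{dz}{25\,\varepsilon\sqrt Q}\ \text{ on }[-4\varepsilon,0].\tag{1}$$
For Theorem 4.1 we will take $\alpha=\gamma$ and $\varepsilon=1/(8\sqrt Q)$. For a small absolute constant $c_0$, set
$$\kappa=8\varepsilon\sqrt Q,\qquad \zeta=\frac{k\kappa^J}{J!},\qquad \rho_0=\frac1{2J^2},\qquad\beta=\frac{c_0}{J^4\sqrt Q},$$
and assume $\zeta\le1/2$. The function $\phi$ vanishes on
$$N=\{(z,s):\ -4\varepsilon\le z\le-\varepsilon|s|,\ |s|\le3\}.$$
Split $P=\alpha\otimes\gamma$ into $P_{\rm free}=P|_N+\zeta P|_{N^c}$ and $P_{\rm fix}=(1-\zeta)P|_{N^c}$.

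**Lemma 4.3.** *For each $\rho\in(0,\rho_0]$ there is a signed measure $\nu_\rho$ on $\mathbb R\times[0,3]$ with the following properties.*

*(a) It annihilates $\chi(z)p(s)$ when $\deg p\le J$, and $p(z)\chi(s)$ when $\deg p\le Q$. Here $\chi$ is any measurable function of polynomial growth.*

*(b) $P_{\rm free}+\nu_\rho$ is a sum of two nonnegative measures. The first has mass $\beta$ and is carried by $\{\phi=\rho\}$. The second gives mass at most $2\zeta$ to $N^c$.*

*Proof.* Let $L_j$ be the Legendre polynomials. On $[-1-\rho,-\rho]$ define
$$K(u)=\sum_{j=0}^J(2j+1)L_j(1+2\rho)L_j(2u+2\rho+1).$$
By orthogonality, $\mu=\delta_0-K(u)\,du$ annihilates polynomials of degree at most $J$. We have $|L_j|\le1$ on $[-1,1]$, and $|L_j(t)|\le(t+\sqrt{t^2-1})^j\le e^3$ for $j\le J$ and $1\le t\le1+J^{-2}$. Hence $|K|\le CJ^2$.

Next we define a correction that raises the degree from $J$ to $Q$. For a signed measure $\omega$ on $[-4\varepsilon,0]$, with total variation $\|\omega\|$, let
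$$\mathsf T\omega=\sum_{j=0}^Q\Big(\int H_j(2t)\,d\omega(t)\Big)H_j(2z)\;N(0,\tfrac14)(dz).$$
Then $\omega-\mathsf T\omega$ annihilates polynomials of degree at most $Q$. Cramér's inequality gives $|H_j(2z)|\,N(0,\tfrac14)\le3\gamma$. The coefficient of $t^a$ in $H_j(2t)$ is at most $(2\sqrt Q)^a/a!$ in absolute value. So if $\omega$ annihilates polynomials of degree at most $J'\ge0$, then
$$|\mathsf T\omega|\le12\,Q\,\|\omega\|\,\frac{\kappa^{J'+1}}{(J'+1)!}\,\gamma.\tag{2}$$

For $a\in[1,2]$, let $\mu^z_a$ and $\mu_a^s$ be the images of $\mu$ under $u\mapsto\varepsilon(u-a)$ and $u'\mapsto u'+a+\rho$. They are supported in $[-4\varepsilon,0]$ and $[0,3]$, respectively. Define
$$\nu_\rho=\beta\int_1^2(\mu_a^z-\mathsf T\mu_a^z)\otimes\mu_a^s\;da.$$
Property (a) holds for each $a$ separately.

For (b), first expand $\beta\int\mu_a^z\otimes\mu_a^s\,da$ into four terms, noting that $z/\varepsilon+s=\rho+u+u'$. The product of the two atoms is positive, has mass $\beta$, and lies in $\{\phi=\rho\}$. In the other three terms, $u$ or $u'$ is at most $-\rho$, so these terms lie in $N$. After integration over $a$, they have density at most $C\beta J^4/\varepsilon$ in absolute value. By (1), they are bounded by $\frac12P|_N$ if $c_0$ is small.

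Finally, $\int|\mu_a^s|\,da\le CJ^2\gamma$. By (2), the term containing $\mathsf T$ is bounded by $Cc_0\sqrt Q\,(\kappa^J/J!)\,\gamma\otimes\gamma\le\zeta P$. Adding $P_{\rm free}$ gives (b). $\square$

### 4.2 Steering the output

Let $\Delta=k\beta\rho_0/10$. We generate $(z_i,s_i)_{i\le k}$ in three steps. Measures are normalized when we sample from them.

1. Draw a fair bit $B\in\{0,1\}$ and set the target $t_B=k\int\phi\,dP_{\rm fix}+(1+B)\Delta$.
2. Independently for each $i$, declare patch $i$ *free* with probability $\|P_{\rm free}\|$. Otherwise draw $(z_i,s_i)$ from $P_{\rm fix}$.
3. Visit the free patches in order. The *deficit* is $t_B$ minus the sum of $\phi$ over all patches drawn so far. If it is positive, draw the next patch from $P_{\rm free}+\nu_\rho$, where $\rho$ is the smaller of the deficit and $\rho_0$. Otherwise draw it from $P_{\rm free}$.

**Lemma 4.4.** *If $F_1,\dots,F_k$ are $P$-integrable and annihilated by every $\nu_\rho$, then*
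$$\mathbb E\Big[\prod_iF_i(z_i,s_i)\,\Big|\,B\Big]=\prod_i\int F_i\,dP.\tag{3}$$
*If $k\beta\ge5$, then*
$$p_{\rm miss}:=\Pr\Big[\sum_i\phi(z_i,s_i)\ne t_B\Big]\le2e^{-c\Delta^2/k}+e^{-k\beta/8}+2k\zeta.\tag{4}$$

*Proof.* Condition on Steps 1 and 2, and integrate out the free patches in reverse order. Whatever the past, a free patch $i$ contributes the factor $\int F_i\,dP_{\rm free}/\|P_{\rm free}\|$. Averaging over the independent choices in Step 2 gives (3).

The contributions to $\sum_i\phi$ in Step 2 are independent, with tails bounded by those of $|s|$ under $\gamma$. So, except with probability $2e^{-c\Delta^2/k}$, their sum is within $\Delta$ of its mean. The initial deficit then lies in $[0,3\Delta]$.

To implement Step 3, mark each free patch independently with probability $\beta/\|P_{\rm free}\|$. While the deficit is positive, draw marked patches from the first measure of Lemma 4.3(b), and unmarked ones from the second. The number of marked patches is binomial with parameters $k,\beta$. It is at least $k\beta/2\ge\lceil3\Delta/\rho_0\rceil$, except with probability $e^{-k\beta/8}$.

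Except with probability $2k\zeta$, every free patch not drawn from the first measure lands in $N$ and contributes zero. When all three events hold, the deficit reaches exactly zero and stays there. $\square$

### 4.3 Proof of Theorem 4.1

With $g_i^v$ as in Lemma 3.2, let $\mathcal D_v$ be the law of the patches $x_i=(z_i,g_i^v)$, and let $w_v=(1,\varepsilon v)/\sqrt{1+\varepsilon^2}$. Except with probability $p_{\rm miss}$, the label $f(x;w_v)$ equals
$$y_B(z)=\frac{\sum_i\sigma(z_i)+\varepsilon t_B}{k\sqrt{1+\varepsilon^2}}.$$
The two possible values differ by $\Gamma=\varepsilon\Delta/(k\sqrt{1+\varepsilon^2})$. Let $\mathcal P_0$ have patches $(z_i,g_i)$ and label $y_B(z)$. By (3), $z$ has law $\alpha^{\otimes k}$ and is independent of $B$.

*Moments.* Use an orthonormal basis of $\mathbb R^{m-1}$ that contains $v$. Every monomial of degree at most $Q$ is then a product $\prod_iz_i^{a_i}s_i^{b_i}$ times a monomial in independent Gaussians. By Lemma 4.3(a) and (3), $\mathcal D_v$ matches $Q$ moments.

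*Indistinguishability.* Apply Lemma 3.2 with $\xi=(z,B)$. Its first condition follows from (3) with $F_i=\chi_i(z)s^{b_i}$. For the second, let $\Psi(s)=\max\{e^{9/4},e^{s^2/4}\}$. This function is constant on $[0,3]$, so every $\chi(z)\Psi(s)$ is annihilated. The condition now follows from (3) and $\int\Psi\,d\gamma\le11$.

Thus the expectations of a fixed query under $(\mathcal D_v,w_v)$ and under $\mathcal P_0$ differ by at most $2p_{\rm miss}+k^{-J/5}$ on average over $v$.

*Loss.* Run an algorithm of cost $M$ against $\mathcal P_0$. Its queries and its output $\hat f$ do not depend on $v$. Let $\bar f(x)$ be $\hat f(x)$ clipped to $[y_0(z),y_1(z)]$, and append the query
$$\psi(x,y)=\min\{1,(\bar f(x)-y)^2/\Gamma^2\}.$$
Under $\mathcal P_0$ the bit $B$ is independent of $x$, so $\mathbb E\psi\ge1/4$. Also $\Gamma^2\psi\le(\hat f(x)-y)^2$ whenever $y\in\{y_0(z),y_1(z)\}$. By Markov's inequality, all $M+1$ answers are valid with probability at least
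$$1-M(M+1)\big(2p_{\rm miss}+k^{-J/5}\big),\tag{5}$$
and in that case the loss is at least
$$\Gamma^2\big(\tfrac14-\tfrac1M-p_{\rm miss}\big).\tag{6}$$

*Parameters.* Now take $\alpha=\gamma$ and $\varepsilon=1/(8\sqrt Q)$, so that (1) holds and $\zeta=k/J!$. The quantity $\Delta^2/k$ is a constant multiple of $k/(QJ^{12})$, and $k\beta\ge\Delta$. The assumed range of $J$ therefore gives $\zeta\le1/2$ and, by (4), $p_{\rm miss}\le2^{-J}$. Since $\Gamma$ is of order $1/(QJ^6)$, part 2 follows from (5) and (6) with $M=2^{J/3}$.

By (3), each of $z$ and $s$ has law exactly $\gamma^{\otimes k}$. So $x$ is a coupling of two standard Gaussian vectors, $z$ and $g^v$. The Cauchy–Schwarz inequality gives $\mathbb Ee^{u\cdot x}\le e^{\|u\|^2}$, which completes part 1.

Both $y$ and $y_B(z)$ have bounded fourth moments. Hence
$$\sqrt{\operatorname{Var}(y)}\le\sqrt{\Gamma^2/4+1/k}+C2^{-J/4}.$$
Here $2^{-J/4}\le1/k$. If $QJ^6=o(\sqrt k)$, the right side is $(1+o(1))\Gamma/2$, and (6) gives part 3. $\square$

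## 5 No-Overlap Networks can be Learned with $O(k)$ Moments

We now analyze gradient descent on the unmodified risk. We allow an arbitrary error in each gradient:
$$w_{t+1}=w_t-\lambda\big(\nabla\ell(w_t)+\xi_t\big),\qquad\|\xi_t\|\le\tau .$$

**Theorem 5.1.** *Let $k,m\ge1$, and let $\mathcal D$ match $Q\ge Ck$ moments pairwise. Let $0<\lambda\le c$ and $\tau\le c/k$, and draw $w_0$ uniformly from the unit sphere. With probability at least $\max\{1/2,\,1-e^{-m/8}\}$, for all $t$,*
$$\|w_t-w^*\|\le C\big(e^{-c\lambda t/k}+k\tau\big).\tag{7}$$

Each patch is isotropic and $\sigma$ is 1-Lipschitz, so $\ell(w)\le\|w-w^*\|^2$. With exact gradients and constant step size, loss $\epsilon$ therefore takes $O(k\log(1/\epsilon))$ steps. Each coordinate of the sample gradient has bounded second moment and can be estimated by a truncated query. Gradient descent is thus an SQ algorithm of cost $\mathrm{poly}(d,1/\epsilon)$.

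The proof isolates the property of the Gaussian that gradient descent uses. For $w\ne0$ and a unit vector $u$, let
$$S_{w,u}(x)=\sum_{i}\sigma'(w\cdot x_i)\,(u\cdot x_i).$$

**Definition 2.** $\mathcal D$ is *$\eta$-regular* if every mean $\mathbb E S_{w,u}$ and every covariance $\operatorname{Cov}(S_{w,u},S_{w',u'})$ is within $\eta k$ of its value under $\mathcal G$.

**Lemma 5.2.** *If $\mathcal D$ matches $Q\ge28k$ moments pairwise, it is $C(k/Q)^{1/4}$-regular.*

*Proof.* We may take $\|w\|=1$. Obtain $\tilde S$ from $S=S_{w,u}$ by replacing $\sigma'$ with the polynomial $p$ of Lemma 3.1. Then
$$|S-\tilde S|\le\sum_iR_i,\qquad R_i=q(w\cdot x_i)\big(1+(u\cdot x_i)^2\big).$$
Under $\mathcal G$ the $R_i$ are independent, and $\mathbb ER_i$ and $\mathbb ER_i^2$ are at most $Ch$. Each product $R_iR_j$ is a polynomial of degree at most $Q$ in at most two patches. So under both $\mathcal D$ and $\mathcal G$,
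$$\mathbb E(S-\tilde S)^2\le C(kh+k^2h^2)\le Ck\,(k/Q)^{1/2}.\tag{8}$$
The means and covariances of the sums $\tilde S$ agree under the two distributions. Their variances are at most $Ck$, by (8) and $\operatorname{Var}_{\mathcal G}S\le k$. The claim follows from (8) and the Cauchy–Schwarz inequality. $\square$

**Proposition 5.3.** *There is an absolute constant $\eta>0$ such that (7) holds whenever $\mathcal D$ is $\eta$-regular, $0<\lambda\le c$, $\tau\le c/k$, and $w_0$ is a unit vector at angle at most $2\pi/3$ from $w^*$.*

A uniform $w_0$ satisfies this angle condition with the probability stated in Theorem 5.1, by symmetry and the standard bound on spherical caps. The theorem follows.

We outline the proof of the proposition here and give it in full in Appendix C. The gradient is the sum of a term proportional to the mean residual $e=\mathbb E[f(x;w)-y]$ and a covariance term of order $1/k$. For Gaussian inputs, only the second term turns $w$ toward $w^*$. Our error in the first term can be much larger than $1/k$, so a uniform comparison with the Gaussian gradient would not give the right threshold. However, this error is proportional to $e$, which decays quickly. We show that the potential $\tan(\theta/2)+c|e|$ contracts, where $\theta$ is the angle between $w$ and $w^*$. No smoothness of $\ell$ is needed.

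Combining Theorems 4.2 and 5.1 locates the threshold.

**Corollary 5.4.** *With $Ck$ pairwise moments, gradient descent learns no-overlap networks at polynomial SQ cost. With $o(k)$ pairwise moments, no algorithm does.*

## 6 The Best Loss Below the Threshold

Linear regression matches the loss bound of Theorem 4.1 up to logarithmic factors.

**Proposition 6.1.** *Let $\mathcal D$ match $Q$ moments pairwise, with $2\le Q\le k$. Let $\hat u\neq0$ be within $\sqrt k/Q$ of $2\,\mathbb E[y\sum_ix_i]$. Then $\ell(\hat u/\|\hat u\|)\le C/Q^2$.*

*Proof.* Unit vectors have loss at most $4$, so assume $Q\ge28$. By Lemma 3.1,
$$|\sigma(t)-tp(t)|\le R(t):=(h+t^2/h)\,q(t),\qquad\int R\,d\gamma\le Ch^2,\qquad\int R^2d\gamma\le Ch^3.$$
Obtain $\tilde f$ from $f$ by replacing $\sigma(t)$ with $tp(t)$. As in (8), for unit $w$ and under both $\mathcal D$ and $\mathcal G$,
$$\mathbb E\big(f(x;w)-\tilde f(x;w)\big)^2\le C(h^3/k+h^4)\le C/Q^2.\tag{9}$$
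For unit $u$, the sum $\sum_iu\cdot x_i$ has second moment $k$, and its correlation with $\tilde f$ is the same under both distributions. Since $2\,\mathbb E_{\mathcal G}[y\sum_ix_i]=w^*$, we obtain $\|\hat u-w^*\|\le C\sqrt k/Q$. Normalizing $\hat u$ at most doubles this distance.

For unit $w$, the Gaussian risk is at most $\|w-w^*\|^2/k$, because the residual is an average of $k$ independent centered terms. Applying (9) again gives $\sqrt{\ell(w)}\le\|w-w^*\|/\sqrt k+C/Q$. $\square$

The vector $\hat u$ can be computed at polynomial SQ cost. Inequality (9) also shows that $\operatorname{Var}(y)\ge c/k$ when $Q\ge C\sqrt k$. Taking $J=\lceil\log^2k\rceil$ in Theorem 4.1 gives the following.

**Corollary 6.2.** *Let $m=k^3$, let $k$ be large, and consider SQ algorithms of polynomial cost on distributions matching $Q\ge2$ moments.*

1. *For $Q\le ck/\log^{26}k$, the best guaranteed loss lies between $c/(Q^2\log^{24}k)$ and $C/Q^2$.*
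2. *For $Q=o(\sqrt k/\log^{12}k)$, no algorithm guarantees loss below $(1-o(1))\operatorname{Var}(y)$.*
3. *For $Q=\omega(\sqrt k)$, loss $o(\operatorname{Var}(y))$ is attainable.*

## 7 Networks with Perturbed Gaussian Inputs

The transition also appears for a geometric notion of closeness. Call $\mathcal D$ an *$r$-perturbation* of $\mathcal G$ if $x\sim\mathcal D$ and $g\sim\mathcal G$ can be coupled so that $\|x_i-g_i\|\le r$ for every $i$. Labels are computed from the perturbed input, so they remain correct.

**Theorem 7.1.** *If $r\le c/\sqrt k$, the conclusion of Theorem 5.1 holds for every $r$-perturbation. Conversely, let $r\le1$, $m\ge k^3$, and let $J$ be a positive integer with $C\log k\le J\le c(kr^2)^{1/13}$. Then part 2 of Theorem 4.1 holds, with loss $cr^4/J^{12}$, for a family of $r$-perturbations that move only one coordinate per patch.*

*Proof.* For unit $w$ and $u$,
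$$|S_{w,u}(x)-S_{w,u}(g)|\le\sum_i\big(r+\mathbf 1\{|w\cdot g_i|\le r\}\,|u\cdot g_i|\big).$$
The terms on the right are independent, with first and second moments at most $Cr$. The left side thus has second moment at most $Ck(r+kr^2)$. For $r\le c/\sqrt k$ this gives $\eta$-regularity, and Proposition 5.3 applies.

For the converse, use the construction of Theorem 4.1 with $Q=\lceil r^{-2}\rceil$. Omit the term $\mathsf T\mu_a^z$, which served only to match $Q$ moments. Now $\nu_\rho$ is supported on $z\in I=[-4\varepsilon,0]$, and it annihilates every function of $s$ alone.

Redraw each $z_i\in I$ independently from $\gamma$ conditioned on $I$. This moves $z_i$ by at most $4\varepsilon\le r$. Averaging a bounded function over the redraw makes it independent of $z$ on $I$, so the averaged function is annihilated. By (3), the redrawn input has law exactly $\mathcal G$. $\square$

## 8 Discussion

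For no-overlap networks, the Gaussian assumption is needed to order $k$ and no further. Once there are enough moments for any SQ algorithm to learn at polynomial cost, a constant factor more suffices for plain gradient descent. Pooling over more patches makes the guarantee more fragile, since the number of moments required grows with $k$.

The lower bound also limits which assumptions can explain tractability. Isotropy and sub-Gaussian tails are not enough. Neither is passing an efficient SQ test on the inputs that the Gaussian passes, because most of the distributions $\mathcal D_v$ pass it too.

Our lower bounds are unconditional, but they hold in the SQ model and for $m\ge k^3$. Hardness for all polynomial time algorithms would require a reduction that we do not have. When all joint moments must match, we locate the threshold only up to logarithmic factors. We do not know whether gradient descent itself attains loss $O(1/Q^2)$ below the threshold. Finally, our hard distributions are not log-concave, so they do not settle the second candidate of Brutzkus and Globerson.

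## A Missing Proofs for Section 3

### A.1 Proof of Lemma 3.1

We use the Chebyshev–Markov–Stieltjes construction (Szegő, 1939) with equally spaced nodes. Let
$$n=\lfloor Q/28\rfloor,\qquad h=\frac{16}{\sqrt n},\qquad\Pi(t)=\prod_{j=1}^n\Big(1-\frac{t^2}{j^2h^2}\Big).$$
Let $p_1$ be the polynomial of degree at most $4n$ with $p_1(jh)=\mathbf 1_{j>0}$ for $|j|\le n$ and $p_1'(jh)=0$ for $0<|j|\le n$.

The derivative $p_1'$ vanishes at the $2n$ nonzero nodes. By Rolle's theorem it also vanishes in each of the $2n-1$ gaps between nodes other than $(0,h)$. These are all its zeros, and they are simple. Since $p_1$ increases on $[0,h]$, its local maxima are exactly the nonzero nodes. Thus
$$p_1(t)\le\mathbf 1_{t>0}\le\sigma'(t)\le1-p_1(-t).$$
The polynomial $1-p_1(-t)-p_1(t)$ has double zeros at the nonzero nodes and value $1$ at zero, so it equals $\Pi^2$. Hence $0\le\sigma'-p_1\le\Pi^2$.

Set $p=3p_1^2-2p_1^3$ and $q=3\Pi^4+2\Pi^6$. Both have degree at most $12n\le Q/2-2$. Substituting $\sigma'(t)\in\{0,1\}$ shows that $|\sigma'(t)-p(t)|\le q(t)$ for $t\ne0$. At zero, $p=0$ and $q=5$. For $|t|\le h/4$ we have $\Pi(t)\ge1-\pi^2/96$, so $q(t)\ge1$.

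It remains to bound $\Pi$. Put $u=|t|/h$. If $u\le n/2$, Euler's product gives
$$|\Pi(t)|=\frac{|\sin\pi u|}{\pi u}\prod_{j>n}\Big(1-\frac{u^2}{j^2}\Big)^{-1}\le\min\{1,1/u\}\,e^{2u^2/n}.$$
If $u\ge n/2$, then $|\Pi(t)|\le\sinh(\pi u)/(\pi u)\le\min\{1,1/u\}e^{2\pi u^2/n}$. Since $2\pi u^2/n\le t^2/40$, the bound on $q$ follows. $\square$

### A.2 Proof of Lemma 3.2

Let $\iota(v)$ be the sign of the difference inside the absolute value. Condition on $\xi$, and consider the signed measure
$$\Lambda=\mathbb E_v\,\iota(v)\big(\mathrm{Law}(g^v\mid\xi)-\mathrm{Law}(g)\big).$$
It suffices to bound its total variation by $k^{-J/5}$.

For $a\in\mathbb N^k$ let $c_a=\mathbb E[\prod_iH_{a_i}(s_i)\mid\xi]$. The hypotheses and Cramér's inequality give $c_a=0$ for $1\le|a|\le J$, and $|c_a|\le12^{|\operatorname{supp}a|}$. Define
$$F_{v,j}(g)=\sum_{|a|=j}c_a\prod_iH_{a_i}(v\cdot g_i),\qquad F=\sum_{j>J}\mathbb E_v\,\iota(v)F_{v,j}.$$
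In Gaussian $L^2$, different degrees are orthogonal, and $\langle F_{v,j},F_{v',j}\rangle=(v\cdot v')^j\sum_{|a|=j}c_a^2$.

Let $A=144k$, and let $N_j$ count the monomials of degree $j$ in $A$ variables. Splitting the variables into $k$ groups of $144$ shows that $\sum_{|a|=j}c_a^2\le N_j$. Also $N_j\le A^{J+1}N_{j-J-1}$ for $j>J$, and $\sum_jN_jt^j=(1-t)^{-A}$. With $t=|v\cdot v'|$ for independent uniform $v,v'$, we get
$$\|F\|_2^2\le\mathbb E\big[(At)^{J+1}(1-t)^{-A}\big].$$

Put $n=m-1$. The variable $t$ satisfies $\mathbb Et^{2j}\le(j/n)^j$ and has density at most $\sqrt n\,(1-t^2)^{(n-3)/2}$. Since $n\ge k^3-1$ and $k$ is large,
$$\mathbb E(1-t)^{-2A}\le\sqrt n\int_0^1e^{2At-nt^2/4}\,dt\le C.$$
By the Cauchy–Schwarz inequality and $J\le k^{1/13}$,
$$\|F\|_2^2\le C\big(A^2(J+1)/n\big)^{(J+1)/2}\le k^{-2J/5}.$$

For every polynomial $p$, expanding $\mathbb E[p(g^v)\mid s]$ in Hermite polynomials gives $\mathbb E[p(g^v)\mid\xi]=\sum_j\langle p,F_{v,j}\rangle$. So $\Lambda$ has the same moments as the measure with density $F$ with respect to $\mathrm{Law}(g)$. Both measures have finite exponential moments, so they are equal. The total variation of $\Lambda$ is therefore $\|F\|_1\le k^{-J/5}$. $\square$

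## B Proof of Theorem 4.2

The logarithms in Theorem 4.1 come from the first and last terms of (4). We reduce the last term by taking $\varepsilon$ much smaller, and the first by balancing signs. The following lemma uses an argument of Austrin and Håstad (2011).

**Lemma B.1.** *For every $a\in\mathbb R^k$ there is a law on $\{\pm1\}^k$ under which any $J$ coordinates are uniform, and which is supported on $E=\{e:|a\cdot e|\le3\sqrt J\|a\|\}$.*

*Proof.* Otherwise, hyperplane separation gives a polynomial $F$ of degree at most $J$ that is positive on $E$ and has mean zero under the uniform law. Bonami's inequality $\|F\|_4\le3^{J/2}\|F\|_2$ (O'Donnell, 2014) and Hölder's inequality give $\|F\|_2\le3^J\|F\|_1$. Hoeffding's inequality gives $\Pr(E^c)\le2e^{-9J/2}$. Then
$$\|F\|_1=2\,\mathbb E\max\{-F,0\}\le2\Pr(E^c)^{1/2}\|F\|_2\le2\sqrt2\,(3e^{-9/4})^J\|F\|_1<\|F\|_1,$$
a contradiction. $\square$

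Fix $J\ge10$. Increasing $Q$ only shrinks the class of distributions, so assume $Q=\lfloor k/C_J\rfloor$. Below, $O(\cdot)$ and $\Omega(\cdot)$ may depend on $J$ and $C_J$. Take $\varepsilon=k^{-2}$. For large $k$ we have $\kappa\le1/k$ and $\zeta\le k^{1-J}$.

*The law $\alpha$.* Let $\gamma'$ be the Gauss–Hermite quadrature measure with $2Q+1$ nodes. It has the first $Q$ moments of $\gamma$, and its mass at zero is
$$\Big(\sum_{j\le2Q}H_j(0)^2\Big)^{-1}\ge\frac1{3\sqrt Q}.$$
Let $\omega$ be the uniform law on $[-4\varepsilon,0]$ minus $\delta_0$, and set
$$\alpha=\frac{\gamma+\gamma'}2+\frac{\omega-\mathsf T\omega}{6\sqrt Q}.$$
By (2) with $J'=0$, we have $|\mathsf T\omega|/(6\sqrt Q)\le4\sqrt Q\,\kappa\,\gamma\le\gamma/4$. So $\alpha$ is a probability law, has the first $Q$ moments of $\gamma$, and satisfies (1).

*The signs.* The measure $P_{\rm fix}$ is invariant under $s\mapsto-s$. In Step 2 of Section 4.2, first draw the set of free patches, and the pairs $(z_i,|s_i|)$ for the other patches. For those patches write
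$$\phi(z_i,e|s_i|)=b_i+ea_i\qquad(e=\pm1),$$
and put $a_i=b_i=0$ for free patches. Draw the signs $e_i$ from Lemma B.1, and then carry out Step 3 unchanged.

Identity (3) still holds if all but at most $J$ of the $F_i$ are even in $s$. Indeed, after the free patches are integrated out, the product depends on at most $J$ signs. This covers the pairwise moments, the law of $(z,B)$, and both conditions of Lemma 3.2. Hence (5) and (6) remain valid.

*The miss probability.* We have $|a_i|,|b_i|\le|s_i|$. Except with probability $e^{-\Omega(k)}$, we get $\|a\|^2\le4k$, and so $|\sum_ie_ia_i|\le6\sqrt{Jk}$.

The $b_i$ are independent with mean $\int\phi\,dP_{\rm fix}$, and they vanish unless $|z_i|<\varepsilon|s_i|$. By Lemma 3.1,
$$\Pr(b_i\neq0)\le\gamma(|s|>k)+\alpha([-\tfrac1k,\tfrac1k])\le\gamma(|s|>k)+\int q\,d\gamma=O(k^{-1/2}).$$
By the Cauchy–Schwarz inequality, $\mathbb E|b_i|^j\le O(k^{-1/4})\,j!$ for all $j\ge2$. Bernstein's inequality then places $\sum_ib_i$ within $\sqrt k$ of its mean, except with probability $e^{-\Omega(k^{1/4})}$.

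Choose $C_J$ so large that $\Delta\ge7\sqrt{Jk}$. The first term of (4) can now be replaced by $e^{-\Omega(k^{1/4})}$. The other two terms are $e^{-\Omega(\sqrt k)}$ and at most $2k^{2-J}$. Thus $p_{\rm miss}\le k^{-J/2}$ for large $k$.

With $M=k^{J/11}$, the probability (5) tends to one, and the loss (6) is at least $\Gamma^2/5\ge k^{-5}$. Averaging over $v$ gives an instance, and valid answers for it, on which the algorithm fails with probability greater than $1/2$. $\square$

## C Proof of Proposition 5.3

Throughout, $\eta,\lambda,\tau$ are below a small absolute constant, and $O(\cdot)$ hides absolute constants. Define
$$e(w)=\mathbb E[f(x;w)-y],\qquad a(w)=\mathbb E\nabla f(x;w),\qquad b(w)=k\operatorname{Cov}\big(f(x;w)-y,\ \nabla f(x;w)\big).$$
Then $\nabla\ell=2(ea+b/k)$. Let $e_0,a_0,b_0$ be the same quantities under $\mathcal G$. For every $x$,
$$f(x;w')-f(x;w)=\int_0^1\nabla f\big(x;w+t(w'-w)\big)\cdot(w'-w)\,dt.\tag{10}$$
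Since $k\,u\cdot\nabla f(x;w)=S_{w,u}(x)$, regularity and (10) give, for $w\ne0$,
$$\|a-a_0\|\le\eta,\qquad|e-e_0|\le\eta\|w-w^*\|,\qquad\|b-b_0\|\le\eta\|w-w^*\|.\tag{11}$$

Write $w=r\bar w$ with $r=\|w\|$, and let $\theta$ be the angle between $w$ and $w^*$. Lemma 3.2 of Brutzkus and Globerson (2017) states that, for a standard Gaussian $g$, the gradient of $\mathbb E\,\sigma(w\cdot g)\sigma(w^*\cdot g)$ in $w$ is $(\bar w\sin\theta+(\pi-\theta)w^*)/(2\pi)$. Therefore
$$a_0=\frac{\bar w}{\sqrt{2\pi}},\qquad e_0=\frac{r-1}{\sqrt{2\pi}},\qquad b_0=\Big(\frac r2-\frac{\sin\theta+r-1}{2\pi}\Big)\bar w-\frac{\pi-\theta}{2\pi}\,w^*.$$
Let $\Phi(\theta)=\sin\theta+(\pi-\theta)\cos\theta$. This function is Lipschitz and decreases from $\Phi(0)=\pi$. We have
$$b_0\cdot\bar w=\Big(\frac12-\frac1{2\pi}\Big)(r-1)+\frac{\pi-\Phi(\theta)}{2\pi}.\tag{12}$$
The Cauchy–Schwarz inequality also gives $\|b_0\|\le\|w-w^*\|$.

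Put $T=\tan(\theta/2)$ and $W=|e|+T/k+\tau$. Consider one step $w\mapsto w'$ from a point with $1/40\le r\le2$ and $T\le2$. Primes denote values at $w'$. From $\|w-w^*\|\le|r-1|+2T$ and (11), we get
$$\|w-w^*\|=O(|e|+T).\tag{13}$$
Consequently $W=O(1)$, $\|w'-w\|=O(\lambda W)$, and
$$w'=u+O(\lambda\eta W+\lambda\tau),\qquad u:=w-2\lambda(ea_0+b_0/k).\tag{14}$$

*The norm.* By (11) and (12),
$$\bar w\cdot(ea+b/k)=\Big(1-\frac1k\Big)\frac{r-1}{2\pi}+\frac1k\Big(\frac r2-\frac{\Phi(\theta)}{2\pi}\Big)+O(\eta).$$
When $T\le2$ we have $\Phi(\theta)/(2\pi)\ge0.038$. The right side is therefore at most $-0.01$ if $r\le1/20$, and at least $0.07$ if $r\ge3/2$. For small $\lambda$ and $\tau$, the norm increases in the first case and decreases in the second. The step has length at most $1/40$, so in all cases $1/40\le r'\le2$.

*The angle.* We have $u=R_1\bar w+R_2w^*$, where $R_1=r+O(\lambda)>0$ and $R_2=\lambda(\pi-\theta)/(\pi k)\ge\lambda/(4k)$. Since $\|u\|\ge R_1+R_2\cos\theta$, the angle $\theta_u$ between $u$ and $w^*$ satisfies
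$$\tan\frac{\theta_u}2=\frac{R_1\sin\theta}{\|u\|+R_1\cos\theta+R_2}\le\frac{R_1}{R_1+R_2}\,T.$$
The map $w\mapsto T$ is Lipschitz on a fixed neighborhood of our region. So (14) gives, for an absolute $c_1\in(0,1)$,
$$T'\le(1-c_1\lambda/k)\,T+O(\lambda\eta W+\lambda\tau).\tag{15}$$

*The mean residual.* On the segment from $w$ to $w'$, the vector $a$ is within $O(\eta+\lambda)$ of $a_0(w)$. By (10) and (14),
$$e'=e-2\lambda\Big(\frac e{2\pi}+\frac{b_0\cdot\bar w}{k\sqrt{2\pi}}\Big)+O\big(\lambda(\eta+\lambda)W+\lambda\tau\big).$$
By (11)–(13),
$$\frac{b_0\cdot\bar w}{\sqrt{2\pi}}=\Big(\frac12-\frac1{2\pi}\Big)e+O(T+\eta|e|).$$
The leading coefficient of $e$ in $e'$ thus lies in $[1-\lambda,\,1-\lambda/\pi]$. Absorbing the error terms proportional to $|e|$ gives, for an absolute $C_2\ge1$,
$$|e'|\le(1-\lambda/4)|e|+C_2\lambda(T/k+\tau).\tag{16}$$

*The potential.* Let $V=T+\frac{c_1}{4C_2}|e|$. For $\eta$ small enough, (15) and (16) give
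$$V'\le(1-c_3\lambda/k)\,V+C_3\lambda\tau$$
with absolute constants $c_3,C_3>0$.

Initially $r=1$, $T\le\sqrt3$ and $|e|\le2\eta$, so $V\le2$. If $\tau\le c_3/(C_3k)$, the bound $V\le2$ is preserved, and with it $T\le2$. By induction every iterate stays in our region, and
$$V(w_t)\le2\exp(-c_3\lambda t/k)+C_3k\tau/c_3 .$$
By (13), $\|w_t-w^*\|=O(V(w_t))$, which proves (7). $\square$
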